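# Equilibrium sets of games in choice form and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets can be the set of all equilibria of a game in choice form whose choice sets are closed and have nonempty convex sections. Let the strategy sets have dimensions $d_1\ge\dots\ge d_n$, with sum $d$. An equilibrium set is nonempty and compact and has convex sections. For $k\ge1$, these conditions suffice for all sets of dimension at most $k$ if and only if $k\le d-d_2-2$. For single-valued choices, the corresponding conditions always suffice if and only if $d_1\ge d_2+2$. When $d-d_1\ge3$, in particular for four or more players, we characterize all equilibrium sets and find the least number of further equilibria that a semialgebraic set forces. The results apply to concave games, abstract economies and systems of vector quasi-equilibrium problems.

## 1. Introduction and Preliminaries

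Much is known about the solvability of abstract economies and of systems of vector quasi-equilibrium problems, and much less about their possible solution sets. Patriche [13] reduces both problems to games in choice form. In this model, due to Stefanescu, Ferrara and Stefanescu [15], player $i$ is described only by a set $\mathcal C_i$ of acceptable strategy profiles.

In the proof of [13, Theorem 5], on which Theorems 7, 9, 11 and 13 of that paper rest, the solution set is an intersection of closed sets $\mathcal C_i$ with nonempty convex upper sections. Such an intersection is nonempty and compact, and its sections are convex for every player. Our question is whether anything else must be true of it.

In general, something else must. If two players choose from $[-3,3]$ and the four points $\pm(1,2)$, $\pm(2,1)$ are equilibria, then there is a fifth equilibrium in $[-1,1]^2$. We find the dimension at which such forcing begins. When the opponents of each player control at least three real variables, we determine all the obstructions.

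For arbitrary continuous self-maps of a ball, Robbins [14] showed that every nonempty closed subset is a fixed point set. Cotrina and Fierro [6, Section 4.1] consider the inverse problem for games with continuous payoffs, without requiring concavity. For finite games, Datta [7], Levy [11] and Vigeral and Viossat [16] realize algebraic or semialgebraic sets up to isomorphism or projection, with strategy spaces that depend on the set. Govindan, Laraki and Pahl [8] prescribe equilibria of perturbed finite games, allowing duplicate strategies. For two intervals, the order restrictions on fixed points of a composition were studied by Baxter [1] and Boyce [3]. Here the players and strategy sets are fixed, and the given set must be obtained exactly. We know of no earlier treatment of this problem in higher dimensions.

We remove unwanted equilibria by moving them along paths, an idea that goes back to Hopf and Wecken (see [4]). The difficulty is that a player's choice cannot depend on his own strategy. Changing it at one profile therefore changes it on a whole fibre, and may create equilibria far away.

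Throughout, $n\ge2$, and $X_i\subset\mathbb R^{d_i}$ is compact and convex with nonempty interior. We number the players so that $d_1\ge\dots\ge d_n\ge1$, and put
$$d=\sum_i d_i,\qquad X=\prod_iX_i,\qquad X_{-i}=\prod_{j\ne i}X_j .$$
For $S\subset X$, we write $S_{-i}$ for its projection to $X_{-i}$, and $S(x_{-i})=\{x_i:(x_{-i},x_i)\in S\}$ for its upper sections. A point $x$ *lies over* $R\subset X_{-i}$ if $x_{-i}\in R$. "Near a set" means "on a neighbourhood of it".

Dimension means covering dimension. A closed subset of $\mathbb R^m$ of dimension at most $m-2$ is nowhere dense and disconnects no connected open set [9, Chapter IV]. Consequently, paths can be pushed off it by arbitrarily small changes. We also use two selection results.

**Lemma 1.** *a) (Yannelis and Prabhakar [17].) A correspondence from a metric space to $\mathbb R^m$ with nonempty convex values and open lower sections has a continuous selection.*

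*b) (After Cellina [5].) Let $B\subset X_{-i}$ and $C\subset B\times X_i$ be compact, with $C(y)$ nonempty and convex for each $y\in B$. Every neighbourhood of $C$ contains the graph of a continuous map $B\to X_i$. This map can be required to extend a given continuous selection of $C$ on a closed subset of $B$.*

Section 2 states the results for games in choice form, and Section 3 gives the applications. Section 4 contains concluding remarks. The proofs are in the Appendix.

## 2. Equilibrium results

**Definition 1.** A *convex game in choice form* is a family of closed sets $\mathcal C_1,\dots,\mathcal C_n\subset X$ such that every section $\mathcal C_i(x_{-i})$ is nonempty and convex. It is *single-valued* if these sections are points, so that $\mathcal C_i$ is the graph of a continuous map. Its *equilibrium set* is $\bigcap_i\mathcal C_i$.

Since no section is empty, equilibria in choice and strong equilibria in choice coincide.

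**Definition 2.** A nonempty compact set $E\subset X$ is *admissible* if all sections $E(x_{-i})$, for all $i$, are convex or empty. It is *thin* if each of them has at most one point.

Every equilibrium set is admissible, nonemptiness being Kakutani's theorem. Our first result tells how far the converse holds. No regularity of the set is assumed.

**Theorem 1.** *Let $k\ge1$ be an integer. The following are equivalent:*

*a) every admissible set of dimension at most $k$ is an equilibrium set;*

*b) $k\le d-d_2-2$.*

For example, with $n\ge4$ players choosing from intervals, every admissible set of dimension at most $n-3$ is an equilibrium set, while some admissible polyhedron of dimension $n-2$ is not.

The equilibrium set of a single-valued game is thin. Here the converse holds exactly when one strategy set is sufficiently larger than all the others.

**Theorem 2.** *The following are equivalent:*

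*a) every thin set is the equilibrium set of a single-valued game;*

*b) every thin set is an equilibrium set;*

*c) $d_1\ge d_2+2$.*

For individual sets of arbitrary dimension we make the following assumption, which always holds when $n\ge4$:

**(H)** $d-d_1\ge3$.

**Theorem 3.** *Assume (H). An admissible set $E$ is an equilibrium set if and only if there is a continuous map $\varphi:X\to X$ such that:*

*a) the fixed point set of $\varphi$ is $E$;*

*b) $\langle\varphi(x)-x,\,e-x\rangle\ge0$ whenever $x\in X$ and $e\in E$ differ in the strategy of only one player.*

Each component of $\varphi$ may depend on the whole profile, so this is an ordinary topological condition. For semialgebraic sets it reduces to the vanishing of finitely many integers, which we now define. For an admissible $E$, put
$$Y_i=X_{-i}\setminus E_{-i},\qquad Z_i=E_{-i}\times X_i,\qquad \Omega=\operatorname{int}X\setminus\bigcup_iZ_i .$$
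Thus $Z_i$ consists of the profiles from which player $i$ can reach $E$ alone. The components of $\Omega$ are the *chambers* of $E$. A chamber is *detached* if its closure misses $E$.

**Definition 3.** A *completion* of $E$ is a family $f$ of smooth maps $f_i:Y_i\to\operatorname{int}X_i$ such that each set $E\cup\operatorname{Gr}f_i$ is closed. We write $f(x)=(f_i(x_{-i}))_i$, and $\operatorname{Fix}f\subset\Omega$ for its set of fixed points. The completion is *regular* if $\det(\mathrm{Id}-Df(p))\neq0$ at each fixed point $p$. The sign of this determinant is the *sign* of $p$.

The *index* of a detached chamber $V$ is the sum of the signs of the fixed points in $V$ of a regular completion. To compute it, call a continuous map $g:V\to X$ *adapted* if it has the following property: whenever $x^m\to x\in\partial V$ and $g(x^m)\to z$, we have $z\ne x$, and $z_i\in E(x_{-i})$ for each $i$ with $x\in Z_i$.

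**Lemma 2.** *Every admissible set has a regular completion. The index of a detached chamber $V$ does not depend on the completion. It equals the Brouwer degree $\deg(\mathrm{id}-g,V,0)$ for every adapted $g$.*

**Theorem 4.** *Suppose that:*

*a) (H) holds and the sets $X_i$ are semialgebraic;*

*b) $E$ is admissible and semialgebraic.*

*Then, among convex games whose equilibrium set contains $E$, the least number of equilibria outside $E$ equals the number of detached chambers of nonzero index. In particular, $E$ is an equilibrium set if and only if every detached chamber has index zero.*

One cannot replace (H) here by $d-d_1\ge2$, or by $n\ge3$. A further obstruction, coming from a commutator in a fundamental group, then appears.

**Proposition 1.** *For $X_1=[-9,9]^3$ and $X_2=X_3=[-9,9]$, there is an admissible polyhedron which is not an equilibrium set, although all its detached chambers have index zero.*

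## 3. Systems of vector quasi-equilibrium problems

In [13], each agent selects a pair $(x_i,y_i)\in X_i\times X_i$. He has constraints $A_i,F_i:X_{-i}\to2^{X_i}$ and preferences $P_i:X\times X\to2^{X_i}$. A bar denotes the closure of the graph. An equilibrium of this generalized abstract economy is a pair $(x,y)$ such that, for every $i$,
$$x_i\in\overline A_i(x_{-i}),\qquad y_i\in\overline F_i(y_{-i}),\qquad A_i(x_{-i})\cap P_i(x,y)=\emptyset .$$
We call the economy *standard* if, for every $i$:

- $A_i$ is lower semicontinuous, and $\overline A_i,\overline F_i$ have convex values;
- $P_i$ has an open graph;
- for each $(x_{-i},y_{-i})$, the set $\{(x_i,y_i):A_i(x_{-i})\cap P_i(x,y)=\emptyset\}$ is convex and meets $\overline A_i(x_{-i})\times\overline F_i(y_{-i})$.

These are the hypotheses of [13, Theorem 5], with one adjustment. That theorem asks only that the last set be nonempty and convex, but its proof uses that it meets the constraint set.

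Now let $h_i:X\times X\times X_i\to\mathbb R^{m_i}$ be continuous, and let $C_i\subset\mathbb R^{m_i}$ be a closed convex cone. With these data, SGVQEP (I) of [13] asks for a pair $(x,y)$ satisfying the same constraints and
$$h_i(x,y,u)\in C_i\quad\text{for all }u\in A_i(x_{-i})\text{ and all }i.$$
Its solutions are the equilibria of the economy with $P_i(x,y)=\{u:h_i(x,y,u)\notin C_i\}$. We call the system *standard* if this economy is.

**Theorem 5.** *The following classes of subsets of $X\times X$ coincide:*

*a) equilibrium sets of convex games with strategy sets $X_i\times X_i$;*

*b) sets of equilibria of standard economies;*

*c) solution sets of standard systems.*

*Moreover, the equilibrium sets in $X$ are exactly the sets of pure Nash equilibria of games with continuous payoffs that are quasi-concave in the player's own strategy. The payoffs can always be chosen $C^\infty$ and concave in that strategy.*

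The last assertion is a variant of Komiya's inverse maximum theorem [10].

Theorems 1–4 therefore apply to all these problems. For economies and systems the dimensions are doubled. Thus the bound in Theorem 1 becomes $2(d-d_2)-2$, and (H) holds as soon as there are three agents.

## 4. Concluding remarks

The convexity of the choice sets restricts the equilibrium set globally, and not only along its sections. Theorems 1 and 2 locate the onset of these restrictions for all numbers of players and all finite dimensions. Under (H), Theorems 3 and 4 describe them completely.

We have not characterized individual equilibrium sets when $d-d_1\le2$. Our proof of Theorem 1 also covers $k=0$, except for the dimension vectors $(2,2)$ and $(1,1,1)$. These two cases, and infinite-dimensional strategy sets, are not treated here.

## 5. Appendix

*Proof of Lemma 1 b).* Take the $\varepsilon$-neighbourhood of $C$ in $B\times X_i$ and replace each section by its convex hull. The resulting set $G^\varepsilon$ is open. Given $b\in B$ and $\eta>0$, the section $G^\varepsilon(y)$ lies within $\eta$ of $C(b)$ when $y$ is close to $b$ and $\varepsilon$ is small. By compactness, $G^\varepsilon$ lies in the given neighbourhood for small $\varepsilon$.

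Part a) provides a selection of $G^\varepsilon$. A continuous extension of the prescribed map is also a selection near the closed subset. Interpolate between the two. ∎

For a completion $f$ of $E$, we shall write
$$\mathcal C_i=E\cup\operatorname{Gr}f_i,\qquad S_j=\bigcap_{l\ne j}\mathcal C_l .$$
The sets $\mathcal C_i$ form a convex game, and
$$\bigcap_i\mathcal C_i=E\cup\operatorname{Fix}f. \tag{1}$$
Thus a completion without fixed points realizes $E$.

If $f$ is regular, its fixed points accumulate only at $E$, so $(\operatorname{Fix}f)_{-i}$ is closed and discrete in $Y_i$. Note also that a fixed point $p$ is the only point of $\operatorname{Gr}f_i$ over $p_{-i}$.

*Proof of Lemma 2.* We use the Whitney–Dugundji extension. Take a locally finite smooth partition of unity $(\lambda_m)$ on $\mathbb R^{d-d_i}\setminus E_{-i}$, such that the diameter of each support is at most its distance $r_m$ from $E_{-i}$. Choose $e^m\in E$ whose projection realizes this distance, and $c_m\in\operatorname{int}X_i$ within $r_m$ of $e^m_i$. Put $f_i=\sum_m\lambda_mc_m$.

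If $b\in E_{-i}$ and $\lambda_m(y)>0$, then $r_m\le|y-b|$ and $|e^m_{-i}-b|\le3|y-b|$. Since $E$ is compact and $E(b)$ is convex, $f_i(y)$ approaches $E(b)$ as $y\to b$. So $f$ is a completion.

Choose smooth functions $\rho_i$ on $Y_i$ with
$$0<\rho_i(y)<\min\{\operatorname{dist}(y,E_{-i}),\ \operatorname{dist}(f_i(y),\partial X_i)\}. \tag{2}$$
By Sard's theorem, the map $x\mapsto\big((x_i-f_i(x_{-i}))/\rho_i(x_{-i})\big)_i$ on $\Omega$ has a regular value $a$ with $|a|<1$. Then $(f_i+\rho_ia_i)_i$ is a regular completion.

Now let $f$ be any regular completion, and let $g$ be adapted on a detached chamber $V$. We claim that the zeros of $x-(1-s)f(x)-sg(x)$ in $V\times[0,1]$ form a compact set. Otherwise, passing to a limit gives
$$x=(1-s)z'+sz,\qquad x\in\partial V,$$
where $z'$ and $z$ are limit values of $f$ and $g$. If $x\in Z_i$, then $z_i',z_i\in E(x_{-i})$, so $x\in E$, which is impossible. If $x$ lies in no $Z_i$, then $x\in\partial X$ and $z'\in\operatorname{int}X$. This forces $s=1$ and $z=x$, which is also impossible.

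By homotopy invariance, the sum of the signs equals the degree of $\mathrm{id}-g$. Every completion is adapted, by (1), so the sum is independent of $f$. ∎

We next describe how completions will be changed. A *tube* for $f$ is a family of relatively open sets $G_i\subset Y_i\times\operatorname{int}X_i$, with convex sections $G_i(x_{-i})$, such that $\operatorname{Gr}f_i\subset G_i$. For an open set $O\subset\Omega\cap\bigcap_iG_i$, put
$$\widehat O=\bigcup_j\{x\in G_j:x_{-j}\in O_{-j}\}.$$
A *modification over $O$* replaces each $f_i$ by a smooth map with graph in $G_i$ that agrees with $f_i$ outside a compact subset of $Y_i\cap\widehat O_{-i}$. The result is again a completion.

In Lemmas 3–6, a regular completion $f$, a tube and a set $O$ are given. The modifications they provide are over $O$ and are regular. They preserve the fixed points and their signs, except as stated. We keep the name $f$ after each change. All cut-off functions are smooth, with values in $[0,1]$.

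**Lemma 3.** *Assume (H), and let $p\in O$ be a fixed point. Let $g=(g_i(x_{-i}))_i$ be smooth near $p$, with a nondegenerate fixed point of the same sign at $p$. Then some modification of $f$ equals $g$ near $p$.*

*Proof.* Suppose first that $\|Dg(p)-Df(p)\|$ is less than the smallest singular value of $\mathrm{Id}-Df(p)$. Then there is a ball $B$ around $p$ such that $|g(x)-f(x)|<|x-f(x)|$ on $B\setminus\{p\}$.

Replace $f_i$ by $f_i+\chi_i(g_i-f_i)$, where $\chi_i=1$ near $p_{-i}$ and $\chi_i$ is supported within distance $r$ of $p_{-i}$. The only fixed point in $B$ is still $p$. Any old or new fixed point over $\operatorname{supp}\chi_i$ satisfies $|x_i-p_i|=O(r)$, and so lies in $B$ when $r$ is small. This proves the special case.

The general case follows in finitely many such steps, through affine maps, once we prove the following claim. Among $d\times d$ matrices $M$ with identity diagonal blocks of sizes $d_1,\dots,d_n$, each of the sets $\{\pm\det M>0\}$ is connected.

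Put $m=d-d_n\ge2$, and expand along the last row:
$$\det M=c_d+\sum_{l\le m}M_{dl}\,c_l .$$
The cofactors $c_l$ are polynomials in the free entries of the other rows. When the free entries of the first $m$ columns are set to zero, $c_l$ becomes $-M_{ld}$ for $l\le m$. Since $c_l$ does not involve column $l$, a common divisor of $c_1,\dots,c_m$ involves none of the first $m$ columns. It therefore divides both $M_{1d}$ and $M_{2d}$, and is constant.

Hence the common zero set of $c_1,\dots,c_m$ has codimension at least two, and its complement is connected and dense. Over this complement, $\{\pm\det M>0\}$ is a bundle of open half-spaces. So it has a dense connected subset. ∎

**Lemma 4.** *Suppose that $d-d_j\ge3$. Let $T\subset G_j$ be a compact set lying over $O_{-j}$ and contained in a smooth image of a rectangle. For $l\neq j$, let $R_l\subset Y_l$ be compact. Suppose that $T$ contains no fixed point, and no point of $\operatorname{Gr}f_l$ over $R_l$.*

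*Then an arbitrarily $C^1$-small modification makes $T\cap S_j$ empty. It leaves $f_j$ unchanged, and leaves each $f_l$ unchanged near $R_l\cup(\operatorname{Fix}f)_{-l}$.*

*Proof.* The compact set $K=T\cap S_j$ misses $E$, so it lies in $\operatorname{Gr}f_l$ for every $l\ne j$. Thus $K_{-l}$ is a compact subset of $Y_l\cap\widehat O_{-l}$ disjoint from $R_l\cup(\operatorname{Fix}f)_{-l}$. Choose a cut-off $\eta_l$, equal to $1$ near $K_{-l}$, whose support has the same properties. Replace $f_l$ by $f_l+\eta_la_l$, where $a=(a_l)\in\mathbb R^{d-d_j}$ is small.

The compact set $\bigcup_l(\operatorname{supp}\eta_l\times X_l)$ misses $\bigcap_i\mathcal C_i$, and continues to do so for small $a$. So no fixed point is created.

Similarly, any point of the new set $T\cap S_j$ is close to $K$, where all the cut-offs equal $1$. It therefore satisfies $a=(x_l-f_l(x_{-l}))_{l\ne j}$, with the old maps $f_l$. These values lie in a smooth image of a subset of the plane, which has measure zero in $\mathbb R^{d-d_j}$. Choose $a$ outside it. ∎

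**Lemma 5.** *Assume (H), and let $O$ be connected. By a modification one can:*

*a) replace a fixed point in $O$ by a new one in any given nonempty open subset of $O$;*

*b) remove two fixed points in $O$ of opposite signs.*

*Proof.* Join the first point to the target set, or to the second point, by a polygon in $O$ with at least two edges. Since $\operatorname{Fix}f$ is countable, a generic choice of the free vertices has two properties. Consecutive vertices differ in every player's strategy. For each $j$, no fixed point lies over the projection of an edge to $X_{-j}$, unless it is an endpoint of that edge.

It therefore suffices to treat one edge $[p,q]$. We must either move the fixed point $p$ to $q$, or cancel $p$ against $q$. Put $Q=\{p\}$ or $Q=\{p,q\}$ accordingly. Translate so that $p=0$, and write $u=q$. Choose $\delta>0$ so small that
$$I=\{tu:-\delta\le t\le1+\delta\}$$
lies in $O$, and the only fixed points over each $I_{-j}$ are those in $Q$.

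Choose linear functionals $\alpha$ on $\mathbb R^{d_1}$ and $\beta$ on $\mathbb R^{d_n}$ with $\alpha(u_1)=\beta(u_n)=1$. Choose $e\in\mathbb R^{d_n}$ with $\beta(e)=1$. If $n=2$, then $d_2\ge3$, and we take $e$ not parallel to $u_2$. We regard $e$ also as a vector of $\mathbb R^d$. In all cases, $e_{-j}$ and $u_{-j}$ are linearly independent for $j<n$.

For a smooth real function $w$, define
$$g_j=\beta(x_n)u_j\quad(j<n),\qquad g_n=\alpha(x_1)u_n+w(\alpha(x_1))\,e. \tag{3}$$
The fixed points of $g$ are the points $tu$ with $w(t)=0$. At such a point, $\det(\mathrm{Id}-Dg)=-w'(t)$.

Let $\sigma$ be the sign of $p$. Take $w=-\sigma\varepsilon t$ when moving, and $w=-\sigma\varepsilon t(1-t)$ when cancelling. Choose $\widetilde w$ equal to $w$ outside a compact subset of $(-\delta,1+\delta)$. In the first case it should have a single, simple zero at $1$, and in the second no zero. Scale $w$ and $\widetilde w$ down so that $tu+w(t)e$ and $tu+\widetilde w(t)e$ lie in $O$ whenever $tu\in I$. By Lemma 3, we may assume that $f=g$ near $Q$.

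We shall repeatedly *install* a map $g_j$ along a compact set $J\subset I_{-j}$, relative to an open set $W$, as follows. Let
$$T=\{(y,(1-s)f_j(y)+sg_j(y)):y\in J,\ 0\le s\le1\}.$$
Apply Lemma 4 to $T\setminus W$, with sets $R_l$ to be specified. Then replace $f_j$ by $f_j+\chi(g_j-f_j)$, where $\chi=1$ near $J$. If $\operatorname{supp}\chi$ is close enough to $J$, compactness shows that all fixed points over it lie in $W$.

In the first two steps, $J=I^0_{-j}$. Here $I^0$ is obtained from $I$ by deleting open intervals around $Q$, so short that $f_j=g_j$ already holds near their projections. We take $\operatorname{supp}\chi$ disjoint from $(\operatorname{Fix}f)_{-j}$. After installation, $f_j=g_j$ near all of $I_{-j}$.

*Step 1.* Install $g_n$, with $W$ and all $R_l$ empty. No fixed point lies over $J$, so Lemma 4 applies, and no fixed point is created.

*Step 2.* Install $g_1,\dots,g_{n-1}$ in turn. Since $w\neq0$ along $I^0$, there is an open set $W\supset I^0$ whose closure misses $\mathcal C_n$. This persists under the small change in Lemma 4. Take $R_l=I_{-l}$ for the players already treated, and $R_l=\emptyset$ for the others.

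We check the hypothesis of Lemma 4. Again, no fixed point lies over $J$. For a treated player $l<n$, the graph over $R_l$ is $I$, and $T\cap I=I^0\subset W$. The graph over $R_n$ consists of the points $tu+w(t)e$. By linear independence, such a point lies over $I_{-j}$ only if $w(t)=0$. It then belongs to $Q$, so it does not lie over $J$. Thus installation is possible. It creates no fixed point, because $W$ misses $\mathcal C_n$.

*Step 3.* Now $f_l=g_l$ near $I_{-l}$ for every $l$. For $l<n$, take a compact neighbourhood $R_l$ of $I_{-l}$ on which this holds, and put
$$W=\{x:x_{-l}\in\operatorname{int}R_l\text{ for all }l<n\}\supset I .$$
Along $J=I_{-n}$, install the map $\widetilde g_n$ obtained from (3) by replacing $w$ with $\widetilde w$.

The points of $T$ have the form $x=tu+se$, and there $g_l-x_l=su_l$. So a point of $T$ on $\operatorname{Gr}f_l$ over $R_l$ belongs to $I\subset W$. The fixed points in $T$ also belong to $I$. Hence Lemma 4 applies.

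Choose $\operatorname{supp}\chi$ inside the region where $f_n=g_n$, away from the projections of fixed points outside $Q$. A fixed point over $\operatorname{supp}\chi$ lies in $W$, so it has $x_{-n}=tu_{-n}$ with $t=\beta(x_n)$. At such a point, either $\chi=1$ or $w(t)=\widetilde w(t)$. The last equation therefore reads $x_n=tu_n+\widetilde w(t)e$, which gives $\widetilde w(t)=0$. Thus $p$ has been moved to $q$, or cancelled against it. ∎

Without (H), Lemma 4 is unavailable for player 1. The next lemma moves fixed points along the graph of $f_1$, which then needs only small changes.

**Lemma 6.** *Suppose that $d-d_1=2$ and $d-d_2\ge3$. Suppose that a path in $O\cap\operatorname{Gr}f_1$ leads from a fixed point $p$ into an open set $O'\subset O$. Then a modification replaces $p$ by a fixed point in $O'$.*

*Proof.* The dimension vector is $(d_1,2)$ with $d_1\ge3$, or $(d_1,1,1)$ with $d_1\ge2$. In particular, $d_1>d_j$ for $j\ge2$. Put $\Phi(y)=(f_1(y),y)$. In $\Phi^{-1}(O)$, choose a simple polygon $\Pi$ from $p_{-1}$ to $\Phi^{-1}(O')$ that contains no other point of $(\operatorname{Fix}f)_{-1}$.

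Add to $f_1$ the term $\eta(y)\Lambda(y-p_{-1})$. Here $\Lambda$ is a small linear map, and $\eta$ is a cut-off equal to $1$ near $\Pi$ and supported close to it. Since $p$ is nondegenerate, the fixed points do not change. For almost every small $\Lambda$:

- along each edge, $Df_1$ is injective on each $\mathbb R^{d_j}$, $j\ge2$, and on the direction of that edge;
- $f_1(y)\ne p'_1$ for every $y\in\Pi\setminus\{p_{-1}\}$ and every other fixed point $p'$.

Indeed, for a given $y$ each condition fails in codimension at least two, while $\Pi$ is one-dimensional. Consequently, each $\Phi_{-j}$, $j\ge2$, is an immersion near $\Pi$, and no other fixed point lies over $\Phi(\Pi)_{-j}$.

Cut $\Pi$ into short segments $L$, each embedded by $f_1$. We can arrange that each has a convex open neighbourhood $\Delta$ whose closure lies in $\Phi^{-1}(O)$, contains no projection of another fixed point, and is embedded by every $\Phi_{-j}$, $j\ge2$. These properties, and the absence of other fixed points over $\Phi(\Pi)_{-j}$, survive the $C^1$-small changes of $f_1$ made below. It suffices to move the fixed point along one segment $L=[y^0,y^1]$.

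Put $I=\Phi(L)$. For $j\ge2$, let $T_j$ be the union of the segments joining $x\in I$ to $(x_{-j},f_j(x_{-j}))$, and let
$$T_j'=\{x\in T_j:x_{-1}\notin\Delta\}.$$
The set $T_j'$ contains no fixed point. It also has no point over $I_{-l}$ for $l\ne j$. For $l=1$ this is clear. For $l\ge2$, a point over both $I_{-j}$ and $I_{-l}$ belongs to $I$, because $f_1$ is injective on $L$. Applying Lemma 4 successively, with $R_l=I_{-l}$, we obtain $T_j'\cap S_j=\emptyset$ for all $j\ge2$. The sets $I$ and $T_j$ are unchanged.

The fixed points over $\Delta$ correspond to the zeros of
$$v(y)=\big(f_j(\Phi_{-j}(y))-y_j\big)_{j\ge2}.$$
This vector field has only the nondegenerate zero $y^0$. Near $I_{-j}$, choose a smooth map $r_j$ into $\Delta$ with $r_j\circ\Phi_{-j}=\mathrm{id}$ near $L$. Choose cut-offs $\chi_j$, equal to $1$ near $I_{-j}$ and supported within $\varepsilon$ of it. Let $N\subset\Delta$ be a thin neighbourhood of $L$ on which all $\chi_j\circ\Phi_{-j}$ equal $1$.

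Take a diffeomorphism $\psi$ of $\Delta$, compactly supported in $N$, with $\psi(y^1)=y^0$. Take a smooth $\lambda:\Delta\to(0,1]$, equal to $1$ outside $N$ and at most $\varepsilon$ on the support of $\psi$. Put $\widetilde v=\lambda\cdot(v\circ\psi)$, and replace $f_j$, for $j\ge2$, by
$$f_j+\chi_j\cdot\big((\widetilde v_j-v_j)\circ r_j\big).$$

For small $\varepsilon$, the new vector field on $\Delta$ is $\widetilde v$. So the only fixed point over $\Delta$ is $\Phi(y^1)$, and it is nondegenerate. Since $\widetilde v-\lambda v=O(\varepsilon)$, the new graph over $\operatorname{supp}\chi_j$ lies in any prescribed neighbourhood of $T_j$ once $\varepsilon$ is small. In particular, it lies in $G_j$.

A fixed point over $\operatorname{supp}\chi_j$ with $x_{-1}\notin\Delta$ would be close to $T_j'$. There the other players' maps have not changed, so the point would belong to the old $S_j$. This contradicts $T_j'\cap S_j=\emptyset$ for small $\varepsilon$. ∎

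We shall need infinitely many modifications. A sequence of sets *tends to $E$* if every neighbourhood of $E$ contains all but finitely many of them. For a regular completion $f^0$, let $G^0$ be the tube whose sections are the open balls with centre $f_i^0(y)$ and radius $\rho_i(y)$, where $\rho_i$ satisfies (2) for $f^0$.

**Lemma 7.** *Let $O_1,O_2,\dots$ be open sets with closures in $\Omega$, tending to $E$. Let $G_i^m$ be the sectionwise convex hull of $G_i^0\cup O_1\cup\dots\cup O_m$. Suppose that $f^m$ is a modification of $f^{m-1}$ over $O_m$, in the tube $G^m$. Then $f_i^m$ is eventually independent of $m$ on each compact subset of $Y_i$, and the limit is a completion.*

*Proof.* Put $G_i=\bigcup_mG_i^m$. The set $K=E\cup\bigcup_m\overline{O_m}$ is compact, and $K(b)=E(b)$ for $b\in E_{-i}$. For $y$ close to $b$, both $K(y)$ and $G_i^0(y)$ lie in any prescribed convex neighbourhood of $E(b)$. Hence so does $G_i(y)$, and
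$$\overline{G_i}\cap Z_i\subset E. \tag{4}$$
If $x^m\in G_j$ lies over $(O_m)_{-j}$ for infinitely many $m$, then the limit points of this sequence belong to $\overline{G_j}\cap Z_j$. So the sets $\widehat{O_m}$ tend to $E$, which proves the first assertion. The limit maps have graphs in $G_i$, and (4) proves the second. ∎

A *path system* for a regular completion is a family of paths in $\Omega$ with the following properties:

- each path is either a compact path joining two fixed points of opposite signs, or a ray $[0,\infty)\to\Omega$ starting at a fixed point;
- each fixed point is an endpoint of exactly one path;
- when the rays are cut at the integers, every neighbourhood of $E$ contains all but finitely many of the resulting compact paths, which we call *pieces*.

**Lemma 8.** *Let $E$ be admissible, with a regular completion $f$. In all dimensions, each of the following implies the next:*

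*a) $E$ is an equilibrium set;*

*b) there is a map $\varphi$ as in Theorem 3;*

*c) $f$ has a path system;*

*d) every detached chamber has index zero.*

*Proof.* a) ⇒ b). Let $(\mathcal D_i)$ be a convex game with equilibrium set $E$. To $x\notin\mathcal D_i$ assign the convex set
$$\{c\in X_i:\langle c-x_i,z-x_i\rangle>0\text{ for all }z\in\mathcal D_i(x_{-i})\}.$$
It contains the point of $\mathcal D_i(x_{-i})$ nearest to $x_i$. This correspondence has open lower sections, since $\mathcal D_i$ is compact. Let $c_i$ be a continuous selection. Put $\varphi_i(x)=x_i$ on $\mathcal D_i$, and elsewhere put
$$\varphi_i(x)=x_i+\min\{1,\operatorname{dist}(x,\mathcal D_i)\}\,(c_i(x)-x_i).$$
Then $\varphi$ has the required properties.

b) ⇒ c). On $\Omega\times[0,1]$, put $H(x,s)=x-(1-s)f(x)-s\varphi(x)$. We claim that the projection $\Sigma\subset\Omega$ of its zero set is closed in $X\setminus E$.

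Suppose that zeros converge to $(x,s)$ with $x\notin E$, and that the corresponding values of $f$ converge to $z$. Then
$$(1-s)(z-x)+s(\varphi(x)-x)=0,$$
and so $s<1$. If $x\in Z_i$, then $z_i\in E(x_{-i})$ and $z_i\ne x_i$. The inner product of the $i$-th component of the left side with $z_i-x_i$ is then positive, a contradiction. Thus $x$ lies in no $Z_i$. It follows that $z\in\operatorname{int}X$, and hence $x\in\Omega$. This proves the claim.

Choose a neighbourhood $M\subset\Omega$ of $\Sigma$ that is closed in $X\setminus E$. Choose a smooth function $\varepsilon>0$ on $\Omega$ such that $2\varepsilon(x)<|x-\varphi(x)|$ everywhere, and $2\varepsilon(x)<\min_s|H(x,s)|$ outside $M$. In $H$, replace $\varphi$ by $\widetilde\varphi+\varepsilon a$, where $\widetilde\varphi$ is smooth, $|\widetilde\varphi-\varphi|<\varepsilon$ and $|a|<1$.

By Sard's theorem and the regularity of $f$, zero is a regular value for almost every $a$. The zero set is then a one-dimensional submanifold, closed in $(X\setminus E)\times[0,1]$, with boundary $\operatorname{Fix}f\times\{0\}$. Its components with boundary are proper rays and compact arcs. The two ends of a compact arc have opposite signs [12, §5]. The projections of these components to $\Omega$ form a path system.

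c) ⇒ d). A ray approaches $E$, so it cannot lie in a detached chamber. The fixed points in such a chamber are therefore paired with opposite signs. ∎

*Proof of Theorem 1.* a) ⇒ b). We construct an admissible set of dimension $d-d_2-1$ which is not an equilibrium set. After translations and dilations, each $X_i$ contains the ball of radius $3$ about $0$. Take unit vectors $v_1\in\mathbb R^{d_1}$ and $v_2\in\mathbb R^{d_2}$, and put $a=\langle x_1,v_1\rangle$ and $b=\langle x_2,v_2\rangle$. Define a linear map $g$ by
$$g_1=2b\,v_1+\Lambda_1x_{-1},\qquad g_2=2a\,v_2+\Lambda_2x_{-2},\qquad g_l=0\quad(l\ge3).$$
When $\Lambda_1=0$ and $\Lambda_2=0$, we have $\det(\mathrm{Id}-g)=-3$. Take linear maps $\Lambda_i$ so small that this determinant stays negative and $|\Lambda_ix_{-i}|\le1/4$ on $X$. Let
$$E=\{x\in X:|b|=1,\ x_1=g_1(x)\}\ \cup\ \{x\in X:|a|=1,\ x_2=g_2(x)\}. \tag{5}$$

This set has dimension $d-d_2-1$. It consists of four convex pieces, on which $(a,b)$ is within $1/4$ of $\pm(2,1)$ or $\pm(1,2)$. Points of different pieces differ in both $a$ and $b$, so $E$ is admissible.

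The set $V=\{x\in\operatorname{int}X:|a|<1,\ |b|<1\}$ is a detached chamber. Its closure meets $Z_1$ exactly where $|b|=1$, meets $Z_2$ exactly where $|a|=1$, and misses the other $Z_l$. Hence $g$ is adapted, and $V$ has index $-1$. By Lemma 8, $E$ is not an equilibrium set.

b) ⇒ a). Let $E$ be admissible with $\dim E\le d-d_2-2$. Since $k\ge1$, we have $d-d_2\ge3$.

We first show that $\dim E_{-j}\le\dim E$. Cover $E$ by finitely many open subsets of $\mathbb R^d$ of diameter less than $\varepsilon$, with no point in more than $\dim E+1$ of them. By Lemma 1 b), their union contains the graph of a continuous map on $E_{-j}$. Pulling the cover back along this graph gives a cover of $E_{-j}$ with the same bounds. Thus
$$\dim E_{-j}\le d-d_j-2,\qquad \dim Z_j\le d-2\qquad(j\ge2). \tag{6}$$

Suppose that $d-d_1=1$, so that $n=2$ and $X_2$ is an interval. Take a completion. By (6), we can change $f_1$ continuously, by less than $\rho_1$, so that its values avoid $E_{-2}$. Fix $b\in E_{-1}$, and put
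$$\mathcal C_1=E\cup\operatorname{Gr}f_1,\qquad \mathcal C_2(x_1)=\operatorname{co}(E(x_1)\cup\{b\}).$$
This is a convex game whose equilibria include $E$. An equilibrium outside $E$ would have $x_2\notin E_{-1}$ and $x_1=f_1(x_2)\notin E_{-2}$. Then $x_2=b\in E_{-1}$, a contradiction.

Suppose now that $d-d_1\ge2$. Start from a regular completion $f^0$, and put $r(x)=\operatorname{dist}(x_{-1},E_{-1})$. At each stage, select a fixed point $p$ with the largest value of $r$. Put
$$U=\{y\in\operatorname{int}X_{-1}:|y-p_{-1}|<r(p)\},\qquad M=\{x\in G_1^0:x_{-1}\in U\}.$$
The set $M$ is open and connected. On it, $r$ is less than $2r(p)$ and takes arbitrarily small values.

We shall find an open set $O\subset M$ with closure in $\Omega$, and a modification over $O$ that replaces $p$ by a fixed point $q$ with $r(q)<r(p)/2$. The tubes are enlarged as in Lemma 7. Since $O\subset G_1^0$, the first tube remains $G_1^0$.

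If (H) holds, then $M\cap\Omega$ is connected and dense in $M$, by (6). Take for $O$ a small connected neighbourhood of a path in $M\cap\Omega$ from $p$ to $\{r<r(p)/2\}$, and apply Lemma 5 a).

If $d-d_1=2$, take a product of open balls $B_1\times B_2\subset X_1\times X_{-1}$ around $p$, with closure in $M\cap\Omega$ and with $f_1(\overline{B_2})\subset B_1$. Take a segment $L\subset U$ that misses $(\operatorname{Fix}f)_{-1}$ and leads from $B_2$ to $\{r<r(p)/2\}$.

The graph of $f_1$ over $L$ can be uniformly approximated by polygonal paths $\gamma$ in $M\cap\Omega$ with $\gamma_{-1}$ injective. To see this, start with an inscribed polygon and treat $j=2,\dots,n$ in turn. Move the vertices slightly, so that they lie outside $Z_j$ and $\gamma_j$ is nonconstant on each edge. Then keep $\gamma_j$, and use (6) to change $\gamma_{-j}$ slightly, away from the vertices, into a polygonal path avoiding $E_{-j}$. On each old edge, $\gamma_{-1}$ remains injective because $\gamma_j$ is. Sufficiently small changes create no crossings between different edges and preserve the avoidance already achieved.

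Let $O$ be the union of $B_1\times B_2$ and a small neighbourhood of $\gamma$. Since $\gamma_{-1}$ is injective, Tietze's theorem and smoothing allow us to change $f_1$ near this arc so that its graph over the arc lies in $O$. If the approximation was close enough, the change is uniformly small and supported close to $L$. It is then a modification that creates no fixed point and preserves $f_1(\overline{B_2})\subset B_1$. Lemma 6 now gives the required move.

For each $\varepsilon>0$, only finitely many of the original fixed points have $r\ge\varepsilon$. So either there are no fixed points, or the largest value of $r$ tends to zero along our construction. In the latter case the sets $O$ tend to $E$, since they lie in $G_1^0$. Lemma 7 gives a completion without fixed points, and (1) finishes the proof. ∎

*Proof of Theorem 2.* Clearly a) implies b).

Suppose that $d_1\le d_2+1$. In (5), choose $\Lambda_1$ injective on $\ker b\subset\mathbb R^{d_2}$ and on each $\mathbb R^{d_l}$, $l\ge3$. Choose $\Lambda_2$ injective on $\ker a\subset\mathbb R^{d_1}$ and on each $\mathbb R^{d_l}$, $l\ge3$. This is possible because $d_1-1\le d_2$. Then $E$ is thin and is not an equilibrium set. Hence b) implies c).

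Assume c), and let $E$ be thin. It is homeomorphic to $E_{-1}$, so
$$\dim E\le d-d_1\le d-d_2-2.$$
If $d-d_1\ge2$, the preceding proof gives a completion without fixed points. The associated game is single-valued.

If $d-d_1=1$, then $n=2$, $d_1\ge3$, and $E$ is the graph of an embedding $h:E_{-1}\to X_1$. Extend $h$ to an embedding of the interval $L=\operatorname{co}E_{-1}$ as follows. Map the $m$-th gap to an arc joining the images of its endpoints, within $1/m$ of the segment between them, and otherwise disjoint from $E_{-2}$ and the earlier arcs. This is possible because the set to be avoided is compact and has dimension at most $1\le d_1-2$. The diameters of the arcs tend to zero, so the extension is continuous.

Let $f_1:X_2\to X_1$ be a continuous extension of $h$. By Tietze's theorem, there is a continuous $f_2:X_1\to L$ such that
$$f_2(h(t))=t+\operatorname{dist}(t,E_{-1})\qquad(t\in L).$$
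The equilibrium set of this single-valued game is $E$. ∎

*Proof of Theorem 3.* By Lemma 8, it suffices to show that, under (H), a path system gives a completion without fixed points.

Enumerate its pieces, respecting their order along each ray. Enclose the $m$-th piece in a connected open set $O_m$, within $1/m$ of the piece and with closure in $\Omega$. These sets tend to $E$.

Apply Lemma 5 to the pieces in turn, with the tubes of Lemma 7. If a piece joins two paired fixed points, cancel them. If it belongs to a ray, move the fixed point assigned to that ray into $O_m\cap O_{m'}$, where $m'$ numbers the next piece of the ray. Every fixed point present at some stage is removed at a later stage. So the limit completion has no fixed points. ∎

*Proof of Theorem 4.* We first prove the last assertion. Necessity is in Lemma 8. For sufficiency, we construct a path system and apply the preceding proof.

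We use two facts from [2, Chapter 2]. A semialgebraic set has finitely many components, all semialgebraic. Every point of its closure is the limit of a path in the set.

The detached chambers contain finitely many fixed points. Since the indices vanish, we can join these in pairs of opposite signs.

Put $\Omega_0=\Omega$ and $\Omega_m=\{x\in\Omega:\operatorname{dist}(x,E)<1/m\}$ for $m\ge1$. For each remaining fixed point $p$, take the largest $m$ such that $p$ lies in a component of $\Omega_m$ whose closure meets $E$. In that component, choose a ray from $p$ converging to a point of $E$.

For each $m$, the finitely many components of $\Omega_m$ whose closures miss $E$ stay at a positive distance from $E$. Since fixed points accumulate only at $E$, all but finitely many rays lie in $\Omega_m$. We have thus obtained a path system.

Now let $P\subset X\setminus E$ be finite, with $E'=E\cup P$ admissible. No point of $P$ lies in any $Z_i$, for otherwise $E'$ would contain a segment joining it to $E$. So each point of $P$ is in the closure of exactly one chamber of $E$. Also, $E'(p_{-i})=\{p_i\}$ for $p\in P$.

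By (H), the chambers of $E'$ are the sets
$$V'=V\setminus\bigcup_i(P_{-i}\times X_i),$$
where $V$ runs over the chambers of $E$, and $\overline{V'}=\overline V$. Thus $V'$ is detached exactly when $V$ is detached and $\overline V\cap P=\emptyset$.

In this case the two indices agree. Indeed, a regular completion of $E'$ extends continuously to each $Y_i$ by $f_i(p_{-i})=p_i$. The extension is adapted on $V$, and all its fixed points in $V$ lie in $V'$.

Consequently, $E'$ is an equilibrium set exactly when $P$ meets the closure of every detached chamber of $E$ of nonzero index. This gives the lower bound. To attain it, choose one point in each such chamber, with pairwise distinct projections to every $X_{-i}$. ∎

*Proof of Proposition 1.* Write $x_1=(y_2,y_3,t)$, $y=(y_2,y_3)$ and $z=(x_2,x_3)$. Put
$$U=[-1,1]^2,\qquad c^1=(-3,0),\qquad c^2=(3,0),\qquad K_m=c^m+U.$$
Choose a piecewise linear embedding $\omega:\partial U\to\operatorname{int}X_1$ whose $y$-projection avoids $K_1\cup K_2$ and represents the commutator of the two generators of $\pi_1(\mathbb R^2\setminus\{c^1,c^2\})$. The coordinate $t$ serves to separate the crossings.

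Let $E$ consist of the loop $\{(\omega(z),z):z\in\partial U\}$ and the eight boxes
$$\{x\in X:\ y\in K_m,\ \ y_j-c^m_j=\sigma,\ \ x_j=(m+1)\sigma,\ \ |x_l|\le1\},$$
where $m\in\{1,2\}$, $\sigma=\pm1$ and $\{j,l\}=\{2,3\}$. Two distinct points of $E$ that are not in a common box differ in at least two players' strategies. Hence $E$ is admissible.

The sets $V_m=\{x\in\operatorname{int}X:y\in\operatorname{int}K_m,\ z\in\operatorname{int}U\}$ are detached chambers. We check that there are no others. The parts of $Z_2$ and $Z_3$ coming from the loop are two-dimensional and separate nothing. A point of $\Omega\setminus(V_1\cup V_2)$ with $y\in K_m$ has $z\notin U$, so $y$ can leave $K_m$ through an unobstructed side. Finally, the points with $y\notin K_1\cup K_2$ and $z\notin E_{-1}$ form two connected sets, and the closure of each contains the loop.

The projection of $\omega$ has winding number zero about $c^m$. So $\omega$ extends to a map $\omega_m:U\to X_1$ whose projection avoids $K_m$. The map
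$$x\mapsto\big(\omega_m(z),\,(m+1)(y-c^m)\big)$$
is adapted on $V_m$ and has no fixed point. Both indices are therefore zero.

Suppose that $E$ is an equilibrium set. By Lemma 1 b), there are continuous maps $f_i:X_{-i}\to X_i$ with no joint fixed point in $\overline{V_1}\cup\overline{V_2}$. We can require that $f_1=\omega$ on $\partial U$, and that $f_j=(m+1)\sigma$ on the projection of the box indexed by $(m,j,\sigma)$.

For $z\in U$, let $y(z)$ be the planar part of $f_1(z)$, and put
$$v(z)=\big(f_2(f_1(z),x_3),\ f_3(f_1(z),x_2)\big)-z .$$
Then $v\ne0$ on $y^{-1}(K_m)$. At each point of $y^{-1}(\partial K_m)$, the vectors $v$ and $y-c^m$ have a coordinate of the same strict sign. On that set they are therefore homotopic as maps to $\mathbb R^2\setminus\{0\}$.

By Borsuk's homotopy extension theorem, the restriction of $y-c^m$ to $y^{-1}(\partial K_m)$ has a nowhere vanishing extension to $y^{-1}(K_m)$. Retracting radially, we can redefine $y$ on $y^{-1}(\operatorname{int}K_m)$ so that it takes values in $\partial K_m$. Doing this for both $m$ gives a map $U\to\mathbb R^2\setminus\{c^1,c^2\}$ with unchanged boundary values. The commutator would then be trivial in a free group of rank two, a contradiction. ∎

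*Proof of Theorem 5.* We begin with the last assertions. The best replies in a continuous quasi-concave game form a convex game in choice form.

Conversely, let $(\mathcal C_i)$ be a convex game. Enumerate the affine functions $\ell_m$ on $\mathbb R^{d_i}$ with rational coefficients. Choose smooth functions $\mu_m\ge0$ on $X_{-i}$, positive exactly on the relatively open set
$$\{x_{-i}:\ell_m<0\text{ on }\mathcal C_i(x_{-i})\}.$$
Let $\theta\ge0$ be smooth and convex on $\mathbb R$, vanishing exactly on $(-\infty,0]$. If $\varepsilon_m>0$ decreases fast enough, then
$$u_i(x)=-\sum_m\varepsilon_m\,\mu_m(x_{-i})\,\theta(\ell_m(x_i))$$
is smooth, nonpositive and concave in $x_i$. By the separation theorem, it vanishes exactly on $\mathcal C_i$. Thus $\mathcal C_i$ is its best-reply graph.

Apply this construction to the strategy sets $X_i\times X_i$. Take $A_i=F_i=X_i$, $C_i=[0,\infty)$ and $h_i(x,y,u)=u_i(x,y)$. We obtain a standard system with the prescribed solution set, so class a) is contained in class c). Class c) is contained in class b) by definition.

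Finally, given a standard economy, let $\mathcal C_i$ be the set of pairs satisfying the equilibrium conditions of agent $i$, as in [13]. The set where $A_i(x_{-i})\cap P_i(x,y)\ne\emptyset$ is open, because $A_i$ is lower semicontinuous and $P_i$ has an open graph. So $\mathcal C_i$ is closed. Its sections are nonempty and convex by assumption. Hence class b) is contained in class a). ∎
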